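# A Universal Mechanism for Local Information Privacy, with Error Independent of the Data Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local information privacy (LIP) can protect a latent secret that is correlated with a user's data, instead of the data itself. For general correlations, mechanisms have been found numerically, one objective at a time. We give a closed-form mechanism for every prior, every correlation and every budget $\epsilon\ge0$. If the secret has $m$ values, the mechanism estimates every statistic with variance at most $O(1+me^{-\epsilon})$ times that of the best $\epsilon$-LIP mechanism tailored to that statistic. This ratio is optimal and does not involve the size of the data domain. At $\epsilon=0$ the report is exactly independent of the secret, yet every bounded statistic uncorrelated with the secret has an unbiased estimate of variance $O(m)$. We also determine the minimax error of summation and histogram estimation up to universal constants. The main tool is an encoding under which linear projection produces statistical independence.

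**Index Terms**—local information privacy, latent variable, perfect privacy, data aggregation

## 1 Introduction

A purchase, a location or a meter reading is often sensitive only for what it suggests about something else, such as income or health. The record may take millions of values while the attribute at risk takes only a few. This paper asks which of these two sizes determines the cost of privacy.

### 1.1 Local Privacy on Large Domains

Local differential privacy (LDP) hides the whole record, and its cost grows with the domain. For $d$ symbols and $\epsilon\le1$, histogram estimation incurs a variance of order $d/\epsilon^2$ per user [2], [3]. Without privacy this variance is at most one.

### 1.2 Protecting a Latent Variable

Jiang, Li and Tandon [1] formulated data aggregation under LIP, where the report $Y$ is computed from the data $X$ and must protect a correlated secret $G$. They gave closed forms for binary data and for the case where the data is itself the secret. They treated the general latent-variable problem numerically.

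If $G$ is a function of $X$ with $m$ values, there is a simple solution. The user lists one candidate record for each value of $G$, using her own record for the true value. For a general correlation she does not know $G$. She could draw a substitute from its posterior, but the list would then hide only the substitute.

### 1.3 Exponential Encoding

We encode a symbol $x$ by drawing $d$ independent exponential variables and setting the $x$-th one to zero. Suppose $d=2$ and the user reports the difference of the two coordinates. For a uniform input, this difference has the Laplace distribution, exactly as if neither coordinate had been zeroed.

The same cancellation holds in every dimension and every direction. Once a direction $v$ is projected out, input distributions that differ by $v$ produce identical reports. We show that projecting out $k$ directions leaves all other directions estimable with variance $O(k)$, although the report contains $d$ independent noise terms.

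### 1.4 Related Work

Information privacy was introduced by Calmon and Fawaz [4]. A rank condition decides whether any information can be released under perfect privacy [5], [6]. Rassouli and Gündüz [6] optimize a given utility by a linear program over the vertices of a polytope, which can have up to $\binom dm$ vertices. Vertex enumeration is also used for positive budgets and uncertain priors [7], [8]. Wang et al. [9] give a convex program for prescribed useful functions under an estimation-theoretic privacy criterion. Geumlek and Chaudhuri [10] use linear programming when the mechanism can see the secret.

The closest general-purpose construction is the tupling mechanism of Kawamoto and Murakami [11], which hides a record among random dummies. Its guarantee has a failure probability $\delta>0$ and depends on how spread out the distributions are. Acharya et al. [12] reduce the dependence on $d$ by protecting only selected pairs of data values.

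A universally optimal mechanism exists for a single count under central differential privacy [13]. Under LDP, none exists on domains of three or more points [14]. We know of no earlier mechanism that handles general correlations, has $\delta=0$, and bounds the error of all queries independently of $d$.

Two of our tools have classical antecedents. Lemma 2 is an exponential version of the derivative formula for multivariate B-splines [15]. The weights in Lemma 3 follow the idea of Lewis's change of density [16].

### 1.5 Main Contributions

(1) We construct a closed-form, perfectly private mechanism. It estimates every bounded query that is estimable under perfect privacy, with variance $O(m)$ (Theorem 1).

(2) We extend it to all $\epsilon>0$, to several secrets and to uncertain priors (Theorem 2).

(3) We prove that, on every instance, it is within a factor $O(1+me^{-\epsilon})$ of the best mechanism for each query (Theorem 3).

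(4) We prove matching lower bounds for this factor and for the error of summation and histogram estimation (Theorem 4).

### 1.6 Paper Organization

Sections 2 and 3 give the definitions and the model. Section 4 presents the mechanisms, their optimality and their applications. Section 5 evaluates one model exactly, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Privacy Definitions and Relationships

### 2.1 Privacy Definitions

The data $X$ takes values in $\mathcal X=\{1,\dots,d\}$, and the secret $G$ is discrete. A mechanism $\mathcal M$ sees only $X$, so $G\to X\to Y$ is a Markov chain. Let $\mathcal P$ be a family of joint laws of $(G,X)$.

**Definition 1 (LIP [1]).** $\mathcal M$ is $\epsilon$-LIP for $\mathcal P$ if, under every law in $\mathcal P$,
$$e^{-\epsilon}\Pr(Y\in S)\le\Pr(Y\in S\mid G=g)\le e^{\epsilon}\Pr(Y\in S)$$
for every measurable set $S$ and every $g$ of positive probability.

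Equivalently, the ratio $\ell_g=\Pr(G=g\mid Y)/\Pr(G=g)$ lies in $[e^{-\epsilon},e^\epsilon]$ almost surely.

**Definition 2 (LDP).** $\mathcal M$ is $\epsilon$-LDP if $\Pr(Y\in S\mid X=x)\le e^\epsilon\Pr(Y\in S\mid X=x')$ for all $x,x',S$.

### 2.2 Relationships

An $\epsilon$-LDP mechanism is $\epsilon$-LIP for every family. Under $\epsilon$-LIP, the output laws for any two secret values are within a factor $e^{2\epsilon}$. Our mechanisms therefore also satisfy the notions of [10], [11], with budget $2\epsilon$ and $\delta=0$. The case $\epsilon=0$ is *perfect privacy*, meaning that $Y$ is independent of $G$.

**Lemma 1.** Under $\epsilon$-LIP, $\operatorname{Var}\ell_g\le\kappa:=e^{-\epsilon}(e^\epsilon-1)^2$ and $\mathbb E\ell_g^2\le e^\epsilon$.

*Proof.* We have $\mathbb E\ell_g=1$. Take expectations in $(e^\epsilon-\ell_g)(\ell_g-e^{-\epsilon})\ge0$ and in $\ell_g^2\le e^\epsilon\ell_g$. ∎

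## 3 Models and Problem Formulation

### 3.1 System and Threat Models

Each of $N$ independent users sends one report to an untrusted curator. The curator knows the mechanism and the true law in $\mathcal P$. After collection, the curator chooses a query $f$ from $\mathcal X$ to a Euclidean space and estimates $\sum_i f(X_i)$.

A *shift* of $\mathcal P$ is a vector
$$v=\Pr(X=\cdot\mid G=g)-\Pr(X=\cdot)\in\mathbb R^d$$
computed under some law in $\mathcal P$. Its coordinates sum to zero, and $\|v\|_1\le2$.

We assume that there are shifts $v_1,\dots,v_m$ such that every shift lies in $\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}$. This covers:

- any fixed prior with an $m$-valued secret;
- several separately protected secrets, or several candidate priors, with $m$ secret values in total;
- an unknown distribution of $X$ whose shifts are known.

### 3.2 Utility Definitions

For random vectors, $\operatorname{Var}$ and $\operatorname{Cov}$ denote traces. A subscript $\mu$ means that $X\sim\mu$. Define
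$$r(f)^2=\max_\mu\operatorname{Var}_\mu f(X),\qquad \Delta(f)=\max_j\Big\|\sum_x v_j(x)f(x)\Big\|,$$
where $\mu$ ranges over all distributions on $\mathcal X$. Thus $r(f)^2$ is the worst-case variance without privacy, and $\Delta(f)$ is the largest effect of the secret on the mean of $f$. Two-point distributions show that $\|f(x)-f(x')\|\le2r(f)$.

An estimator $h$ is *unbiased* if, given each input $x$, $h(Y)$ has finite variance and mean $f(x)$. We measure error by
$$\mathcal V(\mathcal M,f)=\inf_{h\text{ unbiased}}\ \max_\mu\operatorname{Var}_\mu h(Y),$$
with $\inf\emptyset=\infty$. On every fixed data set, $\sum_i h(Y_i)$ has mean square error at most $N\max_\mu\operatorname{Var}_\mu h(Y)$.

The objective in [1] is Bayesian. For a prior $P$, put
$$U(\mathcal M,f)=\operatorname{Var}_P\mathbb E[f(X)\mid Y].$$
The minimum mean square error of the sum is then $N(\operatorname{Var}_Pf-U)$. If $h$ is unbiased for $f'$, then $\operatorname{Cov}_P(f,f')=\operatorname{Cov}_P(\mathbb E[f\mid Y],h)$. By Cauchy–Schwarz,
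$$\operatorname{Cov}_P(f,f')^2\le U(\mathcal M,f)\,\mathcal V(\mathcal M,f')\tag{1}$$
whenever the last factor is finite.

### 3.3 Problem Formulation

We seek one $\epsilon$-LIP mechanism, fixed before the query is chosen, that makes $\mathcal V$ small for all queries. The benchmark is a mechanism that knows the query in advance.

**Proposition 1.** If $\mathcal M$ is $\epsilon$-LIP and $\mathcal V(\mathcal M,f)<\infty$, then
$$r(f)^2\le\mathcal V(\mathcal M,f),\qquad \Delta(f)^2\le\kappa\,\mathcal V(\mathcal M,f).$$

*Proof.* Let $h$ be unbiased. Then $\operatorname{Var}_\mu h\ge\operatorname{Var}_\mu f$ for every $\mu$. Under the law and secret value that define $v_j$, we have $\sum_xv_j(x)f(x)=\mathbb E[(\ell_g-1)(h-\mathbb Eh)]$. Apply Cauchy–Schwarz and Lemma 1. ∎

In particular, perfect privacy allows unbiased estimation only when $\Delta(f)=0$.

## 4 Mechanism Design and Utility-Privacy Tradeoff

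Throughout, $C$ denotes a universal constant whose value may change between statements.

### 4.1 Properties of the Encoding

Let $Z\in\mathbb R^n$ have independent exponential coordinates of mean one. Let $Z^{(x)}$ be $Z$ with coordinate $x$ set to zero.

**Lemma 2.** Let $A$ be a matrix with $n$ columns. Let $p_0$ be the law of $AZ$ and $p_x$ the law of $AZ^{(x)}$. If $A\nu=0$, then $\sum_x\nu_x(p_x-p_0)=0$.

*Proof.* The characteristic function of $p_0$ is $\hat p_0(\omega)=\prod_x(1-\mathrm i\langle\omega,Ae_x\rangle)^{-1}$. Zeroing coordinate $x$ removes one factor, so
$$\hat p_x(\omega)-\hat p_0(\omega)=-\mathrm i\langle\omega,Ae_x\rangle\,\hat p_0(\omega).$$
Multiply by $\nu_x$ and sum over $x$. ∎

Lemma 2 supplies privacy. For utility, note that $\mathbb EZ^{(x)}=\mathbf 1-e_x$. Hence $\langle a,\mathbf 1-Z^{(x)}\rangle$ is unbiased for $a_x$, but its variance can be of order $n$. The next lemma, our main technical result, removes this dependence by using a nonlinear estimator.

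**Lemma 3.** Let $K\subseteq\mathbb R^n$ be a subspace of dimension $k\ge1$, and let $\Pi$ be the orthogonal projection onto $K^\perp$. There are weights $\tau_x>0$ with $\sum_x\tau_x\le14k$ and the following properties.

(a) For every $a\in K^\perp$ there is a function $h$ such that
$$\mathbb Eh(\Pi Z^{(x)})=a_x\ \text{ for all }x,\qquad \mathbb Eh(\Pi Z)=0,\qquad \mathbb Eh(\Pi Z)^2\le\sum_x\tau_xa_x^2 .$$
Each $h(\Pi Z^{(x)})$ has finite variance.

(b) Suppose $K=\mathbb Ru\oplus K_0$, where $u\neq0$ is supported on a coordinate set $I$. Suppose also that $\|w_I\|_1\le\lambda\|w_{I^c}\|_1$ for all $w\in K_0$. Then $\sum_{x\in I}\tau_x\le14(1+\tfrac{10}3\lambda k)$.

The proof is in Appendix A. Part (b) is needed only for large $\epsilon$.

### 4.2 Mechanism for Perfect Privacy

Let $W$ be the span of the shifts, and let $\Pi_0$ be the orthogonal projection of $\mathbb R^d$ onto $W^\perp$. The mechanism $\mathcal M_0$ reports
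$$Y=\Pi_0Z^{(X)}.$$

**Theorem 1.** $\mathcal M_0$ is perfectly private. Every query with $\Delta(f)=0$ satisfies
$$\mathcal V(\mathcal M_0,f)\le56\,(\dim W+1)\,r(f)^2 .$$

*Proof.* Every shift $v$ has zero sum and lies in $\ker\Pi_0$. Lemma 2 gives $\sum_xv(x)p_x=0$, so conditioning on $G$ does not change the law of $Y$. The error bound is proved in Appendix B. ∎

For a fixed prior with an $m$-valued secret, $\sum_g\Pr(G=g)v_g=0$, so $\dim W+1\le m$.

**Remark 1.** Projecting a report further gives exactly the mechanism for a larger space $W$. A party that holds reports can therefore remove additional secrets before passing them on, without access to the data.

### 4.3 Mechanism for a Positive Budget

For $\epsilon>0$ we add noise along the shifts instead of projecting them out. Put $s=1/(e^\epsilon-1)$. On input $x$, the mechanism $\mathcal M_\epsilon$ proceeds as follows.

1. Set $Z'=Z^{(x)}$ or $Z'=Z$, each with probability $1/2$.
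2. Draw independent standard Laplace variables $\Lambda_1,\dots,\Lambda_m$.
3. Report $Y=Z'+s\sum_j\Lambda_jv_j$.

This takes $O(dm)$ arithmetic operations.

**Theorem 2.** $\mathcal M_\epsilon$ is $\epsilon$-LIP for $\mathcal P$. Every query satisfies
$$\mathcal V(\mathcal M_\epsilon,f)\le C\left[(1+me^{-\epsilon})\,r(f)^2+\frac{m\,\Delta(f)^2}{(e^\epsilon-1)^2}\right].\tag{2}$$

*Proof.* A standard Laplace variable is a difference of two independent exponentials. We can therefore use Lemma 2 with $n=d+2m$ and
$$A=[\,I_d\mid sv_1,\dots,sv_m\mid -sv_1,\dots,-sv_m\,].\tag{3}$$
Label the extra coordinates $j+$ and $j-$. An input law $\mu$ produces the output law
$$q_\mu=\tfrac12p_0+\tfrac12\sum_{x\le d}\mu_xp_x\ \ge\ \tfrac12p_0 .$$

The vectors $e_{j+}+e_{j-}$ and $(sv_j,0,0)-e_{j+}$ lie in $\ker A$. Hence
$$p_{j+}+p_{j-}=2p_0,\qquad s\sum_{x\le d}v_j(x)p_x=p_{j+}-p_0 .$$
The first identity gives $|p_{j+}(S)-p_0(S)|\le p_0(S)$ for every set $S$. By the second identity and convexity, every shift $v$ satisfies $|\sum_xv(x)p_x(S)|\le p_0(S)/s$.

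Let $\mu$ be the law of $X$ and $\mu'$ its law given $G=g$. Then
$$|q_{\mu'}(S)-q_\mu(S)|\le\frac{p_0(S)}{2s}\le\frac1s\min\{q_\mu(S),q_{\mu'}(S)\}.$$
Since $1+1/s=e^\epsilon$, this proves LIP. The error bound is proved in Appendix B. ∎

**Remark 2.** Suppose the laws of $X$ given $G$ are known but the distribution of $G$ is arbitrary. Compute the $v_g$ from any reference distribution of $G$ with full support. Every shift then lies in $2\operatorname{conv}\{\pm v_g\}$. Doubling $s$ gives $\epsilon$-LIP for this whole family and changes only the constant in (2).

**Remark 3.** For a fixed prior of full support, finitely many outputs suffice, by the splitting argument of [6]. The posteriors of $X$ allowed by LIP form a polytope. Write each posterior as a mixture of vertices, and let $J$ be the resulting random vertex. The channel $X\to J$ is $\epsilon$-LIP, and $Y$ can be simulated from $J$. All our error bounds carry over to it.

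### 4.4 Optimality

**Theorem 3 (Universality).** For every $\epsilon\ge0$, every query $f$ and every mechanism $\mathcal M$ that is $\epsilon$-LIP for $\mathcal P$,
$$\mathcal V(\mathcal M_\epsilon,f)\le C\,(1+me^{-\epsilon})\,\mathcal V(\mathcal M,f).$$

*Proof.* Assume the right side is finite. For $\epsilon>0$, substitute Proposition 1 into (2) and use $\kappa/(e^\epsilon-1)^2=e^{-\epsilon}$. For $\epsilon=0$, Proposition 1 forces $\Delta(f)=0$, and Theorem 1 applies with $\dim W\le m$. ∎

The comparison also yields a guarantee for the Bayesian objective of [1].

**Corollary 1.** For every prior, every nonconstant $f$ and every $\epsilon$-LIP mechanism $\mathcal M$,
$$U(\mathcal M_\epsilon,f)\ge\frac{U(\mathcal M,f)^2}{C\,(1+me^{-\epsilon})\,r(f)^2}.$$

*Proof.* Let $Y'$ be the output of $\mathcal M$. Put $\phi=\mathbb E[f\mid Y']-\mathbb Ef$ and $f'(x)=\mathbb E[\phi\mid X=x]$. We may take $\|\phi\|\le2r(f)$ everywhere, so $\mathcal V(\mathcal M,f')\le4r(f)^2$. Also $\operatorname{Cov}_P(f,f')=U(\mathcal M,f)$. Apply Theorem 3 to $f'$, and then (1) to $\mathcal M_\epsilon$. ∎

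For the converse we use the *block model*. Here $X$ is uniform on $m\ge2$ blocks of even size $L$, so $d=mL$, and $G$ is the block containing $X$. Call a query *balanced* if it takes values $\pm1$ and has mean zero on every block. Such a query has $r=1$ and $\Delta=0$. Releasing its value directly is perfectly private and gives $\mathcal V=1$.

**Theorem 4.** Let $\mathcal M$ be any $\epsilon$-LIP mechanism for the block model.

(a) Some balanced query has $\mathcal V(\mathcal M,f)\ge\max\{1,me^{-\epsilon}\}$.

(b) If $\epsilon>0$ and $0<\eta\le1$, some scalar query with $r(f)\le1$ and $\Delta(f)\le\eta$ has $\mathcal V(\mathcal M,f)\ge m\eta^2/(16\kappa)$.

(c) If $\epsilon>0$, the histogram query $f(x)=e_x$ has $\mathcal V(\mathcal M,f)\ge\frac14\max\{1,\ me^{-\epsilon},\ m^2/(d\kappa)\}$.

The proof is in Appendix C. By part (a), the ratio in Theorem 3 is optimal up to a constant for all $m$ and $\epsilon$.

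### 4.5 Comparison with LDP-Based Mechanisms

A mechanism that protects $X$ itself pays for the whole domain, even on queries unrelated to $G$.

**Proposition 2.** In the block model, let $\epsilon>0$ and let $\mathcal M$ be $\epsilon$-LIP with $X$ as the secret. This includes every $\epsilon$-LDP mechanism. Then some balanced query has $\mathcal V(\mathcal M,f)\ge d/(2\kappa)$.

*Proof.* Pair up the symbols within each block. Give each pair the values $(1,-1)$ or $(-1,1)$ independently at random. By Lemma 1, the average of $U(\mathcal M,f)$ over these queries is
$$d^{-2}\sum_{\text{pairs }\{x,x'\}}\mathbb E(\ell_x-\ell_{x'})^2\le2\kappa/d .$$
Apply (1) with $f'=f$. ∎

### 4.6 Applications

**Weighted summation.** For known weights $c_i$, the estimator $\sum_ic_ih(Y_i)$ is unbiased for $\sum_ic_if(X_i)$. Its error is at most $\sum_ic_i^2$ times the worst-case variance of $h$.

Fix $\epsilon>0$ and consider queries with $r(f)\le1$ and $\Delta(f)\le\eta\le1$. By Theorems 2 and 4, the best variance that one mechanism can guarantee for all of them, on the worst prior with an $m$-valued secret, is
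$$\Theta\!\left(1+me^{-\epsilon}+\frac{m\eta^2}{(e^\epsilon-1)^2}\right).$$

**Histogram estimation.** For $f(x)=e_x$ we have $r(f)\le1$ and $\Delta(f)^2=\max_j\|v_j\|_2^2\le2$. For $\epsilon\le1$ the variance is therefore
$$O\!\left(m+\frac m{\epsilon^2}\max_j\|v_j\|_2^2\right).$$
This is always $O(m/\epsilon^2)$, compared with $\Theta(d/\epsilon^2)$ under LDP.

In the block model $\|v_j\|_2^2=(m-1)/d$. Theorem 4(c) then shows that (2) is tight for every $\epsilon>0$, even against mechanisms designed only for histograms. Under perfect privacy, Theorem 1 estimates the projection of the histogram onto $W^\perp$ with variance $O(m)$.

## 5 Evaluation

We evaluate the block model exactly, without simulation. In this model $W$ consists of the zero-sum vectors that are constant on each block. The report of $\mathcal M_0$ therefore determines the position $z_g$ of the smallest coordinate in each block $g$.

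In the user's own block, $z_g$ is her symbol. In the other blocks, the positions are independent and uniform. So $\mathcal M_0$ recovers the candidate list of Section 1.2.

For a balanced query, $\sum_gf(z_g)$ is unbiased and has worst-case variance $m$. This meets Theorem 4(a) with equality. Table 1 gives a numerical instance. The LDP mechanisms in it protect all of $X$, while the others protect only $G$.

*Table 1. Largest $\mathcal V$ over balanced queries, for $m=8$ and $d=10^4$.*

| Mechanism | $\epsilon$ | Variance per user |
|---|---|---|
| Any LDP mechanism | $0.1$ | at least $499{,}000$ |
| Any LDP mechanism | $1$ | at least $4{,}600$ |
| Any perfectly private mechanism | $0$ | at least $8$ |
| $\mathcal M_0$ | $0$ | exactly $8$ |

## 6 Conclusion

The worst-case cost of LIP is determined by the number of secret values, whatever the data domain and the correlation. One explicit mechanism attains this cost up to a constant, for all queries at once and for every budget, including zero.

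The factor $1+me^{-\epsilon}$ is optimal in the worst case, and particular priors may allow a smaller one. We have not optimized the constants. Our unbiased estimators come from fixed-point and minimax arguments, and we make no claim about the time needed to compute them.

## References

[1] B. Jiang, M. Li, and R. Tandon, "Local information privacy and its application to privacy-preserving data aggregation," arXiv:2001.02385.

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and minimax bounds: Sharp rates for probability estimation," arXiv:1305.6000.

[3] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," *USENIX Security*, 2017.

[4] F. P. Calmon and N. Fawaz, "Privacy against statistical inference," *Allerton*, 2012.

[5] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," *IEEE ISIT*, 2015.

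[6] B. Rassouli and D. Gündüz, "On perfect privacy and maximal correlation," arXiv:1712.08500.

[7] M. Lopuhaä-Zwakenberg, "The privacy funnel from the viewpoint of local differential privacy," *ICDS*, 2020.

[8] M. Lopuhaä-Zwakenberg and J. Goseling, "The privacy-utility tradeoff of robust local differential privacy," arXiv:2101.09139.

[9] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," arXiv:1710.00447.

[10] J. Geumlek and K. Chaudhuri, "Profile-based privacy for locally private computations," arXiv:1903.09084.

[11] Y. Kawamoto and T. Murakami, "Local obfuscation mechanisms for hiding probability distributions," arXiv:1812.00939.

[12] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun, "Context-aware local differential privacy," arXiv:1911.00038.

[13] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, 2012.

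[14] "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562.

[15] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation," *Rocky Mountain J. Math.*, vol. 10, 1980.

[16] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[18] R. E. Barlow, A. W. Marshall, and F. Proschan, "Properties of probability distributions with monotone hazard rate," *Ann. Math. Statist.*, vol. 34, 1963.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

## Appendix A: Proof of Lemma 3

We use three classical facts.

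- **(F1)** A nonzero linear functional of a random vector with a log-concave density has a log-concave density [17].
- **(F2)** If $T\ge0$ has a log-concave density, then $\mathbb ET^j\le j!\,(\mathbb ET)^j$ for all integers $j\ge1$ [18].
- **(F3)** Suppose $w$ has density proportional to $e^{-\Psi}$ on a Euclidean space, with $\Psi$ smooth and $\nabla^2\Psi\succ0$. Then every smooth bounded $F$ satisfies $\operatorname{Var}F(w)\le\mathbb E\langle\nabla F,(\nabla^2\Psi)^{-1}\nabla F\rangle$ [19].

For $\alpha\in(0,\infty)^n$, let $w$ be a random vector in $K$ with density proportional to $e^{-\Psi}$, where
$$\Psi(w)=\sum_x\alpha_x\log\cosh(w_x/\alpha_x).$$
Put $t_x=w_x/\alpha_x$, $\sigma_x=\tanh t_x$ and $\beta_x=\mathbb E|t_x|$.

The density of $w$ is even and log-concave. Since $\|w\|_1-\|\alpha\|_1\log2\le\Psi(w)\le\|w\|_1$, it has exponential tails. By dominated convergence, $\beta_x$ is continuous in $\alpha$.

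**Step 1. Choice of the weights.** The derivative of $\Psi$ in a direction $u\in K$ is $\langle u,\sigma\rangle$. For any linear functional $\gamma$ on $K$, integration by parts gives
$$\mathbb E[\gamma(w)\langle u,\sigma\rangle]=\gamma(u).\tag{4}$$
Summing over a basis and its dual basis yields
$$\sum_x\mathbb E[w_x\sigma_x]=k.\tag{5}$$
Each term $w_x\sigma_x=\alpha_xt_x\tanh t_x$ is nonnegative.

By (F1), $t_x$ either vanishes identically or has an even log-concave density. Hence (F2) gives $\mathbb E|t_x|^j\le j!\,\beta_x^j$. Cauchy–Schwarz and the inequality $t\coth t\le1+t^2/3$ now give
$$\beta_x^2\le\mathbb E[t_x\tanh t_x]\,(1+\tfrac23\beta_x^2).$$
Consequently,
$$\beta_x\ge\tfrac13\quad\Longrightarrow\quad\alpha_x\le\tfrac{29}3\,\mathbb E[w_x\sigma_x]\le\tfrac{29}3k.\tag{6}$$

Consider the map on $[\frac1{3n},10k]^n$ that replaces each $\alpha_x$ by $3\alpha_x\beta_x$, clipped to $[\frac1{3n},10k]$. It is continuous, so Brouwer's theorem gives a fixed point. We use this $\alpha$ from now on.

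If $\beta_x>1/3$, then $\alpha_x=10k$, which contradicts (6). If $\beta_x<1/3$, then $\alpha_x=1/(3n)$. Thus, for every $x$,
$$\beta_x\le\tfrac13,\qquad\alpha_x\le\tfrac{29}3\,\mathbb E[w_x\sigma_x]+\tfrac1{3n}.\tag{7}$$
By (5), $\sum_x\alpha_x\le10k$. The moment bounds also give
$$\mathbb E\cosh^2t_x=\tfrac12+\tfrac12\mathbb E\cosh2t_x\le\tfrac12+\tfrac12\sum_{j\ge0}(4/9)^j=\tfrac75 .$$
Define $\tau_x=\alpha_x\mathbb E\cosh^2t_x$. Then $\tau_x\le\frac75\alpha_x$, so $\sum_x\tau_x\le14k$.

**Step 2. Proof of (b).** Write $w=\gamma(w)u+w^0$ with $w^0\in K_0$. Then $\gamma(u)=1$, and $w^0$ agrees with $w$ outside $I$. By (4), $|\sigma_x|\le1$ and $\mathbb E|w_x|\le\alpha_x/3$,
$$\sum_{x\in I}\mathbb E[w_x\sigma_x]\le1+\mathbb E\|w^0_I\|_1\le1+\lambda\,\mathbb E\|w_{I^c}\|_1\le1+\tfrac{10}3\lambda k .$$
By (7), $\sum_{x\in I}\alpha_x\le10(1+\frac{10}3\lambda k)$. This proves (b).

**Step 3. Smoothing the report.** The estimator first adds noise of its own. Let $\Gamma_x$ have the gamma distribution with shape $\alpha_x+1$ and scale one. Take the $\Gamma_x$, $w$ and $Z$ to be mutually independent. Define
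$$\xi_x=\alpha_x\log\frac{\cosh t_x}{\Gamma_x},\qquad B=Z+\xi,\qquad R_x=\Gamma_xe^{-Z_x/\alpha_x}.$$
Then $B_x=\alpha_x\log(\cosh t_x/R_x)$, so $B$ is a function of $(R,w)$.

The variable $e^{-Z_x/\alpha_x}$ has the $\mathrm{Beta}(\alpha_x,1)$ distribution. Hence the $R_x$ are independent gamma variables of shapes $\alpha_x$, and they are independent of $w$. Put $S_x=R_x/\alpha_x-1$, which has mean zero and variance $1/\alpha_x$.

Replacing $Z$ by $Z^{(x)}$ changes the shape of $R_x$ to $\alpha_x+1$ and changes nothing else. This multiplies the density of $(R,w)$ by $1+S_x$. Writing $\bar S=\mathbb E[S\mid\Pi B]$, we obtain
$$\mathbb E\,\phi(\Pi Z^{(x)}+\Pi\xi)=\mathbb E[\phi(\Pi B)(1+\bar S_x)]\tag{8}$$
whenever $\phi(\Pi B)$ is square-integrable. It remains to bound the matrix $J=\mathbb E[\bar S\bar S^{\mathsf T}]$ from below.

**Step 4. An exact formula for $J$.** Given $w$, the density of $B_x$ at $b$ is a constant, depending only on $\alpha_x$, times
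$$(\cosh t_x)^{\alpha_x}\exp\!\big(-b-e^{-b/\alpha_x}\cosh t_x\big).$$
The first factors cancel the density of $w$. The joint density of $(B,w)$ on $\mathbb R^n\times K$ is therefore proportional to
$$\psi(B+w)\,\psi(B-w),\qquad\text{where }\ \psi(b)=\exp\Big(-\tfrac12\sum_x\big(b_x+e^{-b_x/\alpha_x}\big)\Big).$$
For each $y\in K^\perp$, the map $(B,w)\mapsto(B+w,B-w)$ is an affine bijection from $(y+K)\times K$ onto $(y+K)^2$. Hence, given $\Pi B$, the vectors $B+w$ and $B-w$ are independent and identically distributed.

Fix $c\in\mathbb R^n$ and let $H(b)=\sum_xc_x(e^{-b_x/\alpha_x}/\alpha_x-1)$. Since $e^{-(B_x\pm w_x)/\alpha_x}=R_x(1\mp\sigma_x)$,
$$H(B\pm w)=\langle c,S\rangle\mp T,\qquad\text{where }\ T=\sum_xc_x(1+S_x)\sigma_x .$$
These two variables have the same conditional mean given $\Pi B$, and their average is $\langle c,S\rangle$. That conditional mean is therefore $\langle c,\bar S\rangle$. By conditional independence,
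$$c^{\mathsf T}Jc=\mathbb E[H(B+w)H(B-w)]=\mathbb E\langle c,S\rangle^2-\mathbb ET^2 .$$

Because $S$ is independent of $w$,
$$\mathbb E\langle c,S\rangle^2=\sum_x\frac{c_x^2}{\alpha_x},\qquad \mathbb ET^2=\mathbb E\langle c,\sigma\rangle^2+\sum_x\frac{c_x^2}{\alpha_x}\mathbb E\sigma_x^2 .$$
Let $D$ be the diagonal matrix with entries $(1-\sigma_x^2)/\alpha_x=1/(\alpha_x\cosh^2t_x)$. We have shown that
$$c^{\mathsf T}Jc=\mathbb E[c^{\mathsf T}Dc]-\mathbb E\langle c,\sigma\rangle^2.\tag{9}$$

**Step 5. A lower bound on $J$.** The function $\langle c,\sigma\rangle$ is odd in $w$, so its mean is zero. Its derivative in a direction $z\in K$ is $z^{\mathsf T}Dc$. The Hessian of $\Psi$ on $K$ is the form $z^{\mathsf T}Dz$. Thus (F3) gives
$$\mathbb E\langle c,\sigma\rangle^2\le\mathbb E\max_{z\in K}\big(2z^{\mathsf T}Dc-z^{\mathsf T}Dz\big).$$
Together with (9), this yields
$$c^{\mathsf T}Jc\ge\mathbb E\min_{z\in K}(c-z)^{\mathsf T}D(c-z).$$
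For $a\in K^\perp$ and $z\in K$, completing the square gives $(c-z)^{\mathsf T}D(c-z)\ge2\langle c,a\rangle-a^{\mathsf T}D^{-1}a$. Since $\mathbb ED^{-1}=\operatorname{diag}(\tau)$,
$$c^{\mathsf T}Jc\ge2\langle c,a\rangle-\sum_x\tau_xa_x^2\qquad\text{for all }c\in\mathbb R^n.\tag{10}$$

**Step 6. The estimator.** Scaling $c$ in (10) shows that $a$ is orthogonal to $\ker J$. Hence $a=Jc$ for some $c$. For this $c$, (10) reads $c^{\mathsf T}Jc\le\sum_x\tau_xa_x^2$.

Define $\phi(\Pi B)=\langle c,\bar S\rangle$. It has mean zero and second moment $c^{\mathsf T}Jc$. By (8), its mean under input $x$ is $(Jc)_x=a_x$. Its second moment under input $x$ is finite because $S$ has moments of all orders.

Finally, put $h(y)=\mathbb E_\xi\,\phi(y+\Pi\xi)$. This averaging preserves all the means and does not increase second moments. This proves (a). ∎

## Appendix B: Error Bounds in Theorems 1 and 2

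The unbiased estimators form a convex set. On this set,
$$\operatorname{Var}_\mu h=\sum_x\mu_x\mathbb E\big[\|h\|^2\mid X=x\big]-\|\mathbb E_\mu f\|^2$$
is convex in $h$. It is concave and continuous in $\mu$, which ranges over a compact convex set. By the minimax theorem [20], the infimum over $h$ and the maximum over $\mu$ can be exchanged. It therefore suffices to find, for each fixed $\mu$, an unbiased estimator whose variance under $\mu$ obeys the bound.

Fix $\mu$ and put $\bar f=f-\mathbb E_\mu f$, so that $\|\bar f(x)\|\le2r(f)$. For vector queries we apply Lemma 3 to each component and add the bounds. This is valid because the weights $\tau$ do not depend on the component.

**Theorem 1.** Take $K=W+\mathbb R\mu$, which has dimension $\dim W+1$. The vector $\Pi Z^{(X)}$ is a function of the report. Since $\Delta(f)=0$, each component of $\bar f$ lies in $K^\perp$. Let $h$ be given by Lemma 3(a). Then $\mathbb E_\mu f+h$ is unbiased.

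Since $\mu\in K$, Lemma 2 shows that $\Pi Z^{(X)}$ has the law of $\Pi Z$ when $X\sim\mu$. The variance is thus at most
$$\sum_x\tau_x\|\bar f(x)\|^2\le56(\dim W+1)\,r(f)^2.$$

**Theorem 2.** With $A$ as in (3), take
$$K=\{w:Aw\in\mathbb R\mu\}=\mathbb R(\mu,0,0)\oplus\ker A,\qquad k=2m+1\le3m .$$
The report has the form $A\tilde Z$, where $\tilde Z\in\mathbb R^{d+2m}$ equals $Z^{(X)}$ or $Z$ with equal probability. Since $\ker A\subseteq K$, the report determines $\Pi\tilde Z$.

Apply Lemma 3(a) to $a=A^{\mathsf T}\bar f$, which is orthogonal to $K$. On $I=\{1,\dots,d\}$ its entries are $\bar f(x)$. Its other entries are $\pm s\sum_xv_j(x)f(x)$, of norm at most $s\Delta(f)$. The estimator $\mathbb E_\mu f+2h(\Pi\tilde Z)$ is unbiased.

By Lemma 2, $\Pi\tilde Z$ has the law of $\Pi Z$ when $X\sim\mu$. The variance is thus at most
$$16\,r(f)^2\sum_{x\in I}\tau_x+168\,ms^2\Delta(f)^2 .$$

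Since $\|v_j\|_1\le2$, every $w\in\ker A$ satisfies $\|w_I\|_1\le2s\|w_{I^c}\|_1$. Lemma 3(b), together with the bound on the total weight, gives
$$\sum_{x\in I}\tau_x\le\min\{42m,\ 14+280sm\}\le14+560\,me^{-\epsilon}.$$
For the last step, use the first term when $e^\epsilon\le2$. Otherwise use the second, with $s\le2e^{-\epsilon}$. This proves (2). ∎

## Appendix C: Proof of Theorem 4

The posterior probability of block $g$ is $\ell_g/m$. We use (1) with $f'=f$ under the uniform prior. We may assume that the relevant values of $\mathcal V$ are finite. Let $\zeta$ be uniform on $\{\pm1\}^m$.

(a) Fix a balanced query, and obtain $f_\zeta$ by multiplying it by $\zeta_g$ on block $g$. Then $\mathbb E[f_\zeta\mid Y]=\sum_g\zeta_gu_g(Y)$, where $|u_g|\le\ell_g/m$. By Lemma 1,
$$\mathbb E_\zeta U(\mathcal M,f_\zeta)=\sum_g\mathbb Eu_g^2\le e^\epsilon/m .$$
Since $\operatorname{Var}f_\zeta=1$, some $\zeta$ has $\mathcal V\ge me^{-\epsilon}$. Proposition 1 gives $\mathcal V\ge1$.

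(b) Now let $f_\zeta$ equal $\zeta_g$ on block $g$. Then
$$\mathbb E_\zeta\operatorname{Var}f_\zeta=1-\frac1m\ge\frac12,\qquad\mathbb E_\zeta U(\mathcal M,f_\zeta)=\frac1{m^2}\sum_g\operatorname{Var}\ell_g\le\frac\kappa m .$$
Averaging (1) over $\zeta$ and applying Jensen's inequality gives $\max_\zeta\mathcal V(\mathcal M,f_\zeta)\ge m/(4\kappa)$. For a maximizing $\zeta$, the query $\frac\eta2f_\zeta$ has the required properties.

(c) The histogram query has variance $1-1/d\ge1/2$. The squared norm of the posterior of $X$ is at most $\sum_g(\ell_g/m)^2$, so $U\le e^\epsilon/m$. Proposition 1 and (1) give the first two bounds.

For the third bound, consider $f'(X)=e_G/\sqrt L\in\mathbb R^m$. It is the image of $e_X$ under a matrix with orthonormal rows, so $\mathcal V(\mathcal M,f)\ge\mathcal V(\mathcal M,f')$. We have $\operatorname{Var}f'=(1-1/m)/L$ and $U(\mathcal M,f')\le\kappa/(mL)$. Applying (1) to $f'$ gives
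$$\mathcal V(\mathcal M,f')\ge\frac m{4L\kappa}=\frac{m^2}{4d\kappa}.\qquad∎$$
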